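# The price of covariate adjustment in sparse multivariate regression with a Gaussian design: exact risk and a treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**
This article determines what an unknown sparse coefficient matrix costs in the inference on the precision matrix of a multivariate regression model. There are $n$ observations, $p$ independent standard normal covariates and $q$ responses with normal errors, each response depending on at most $s$ covariates. No bounds are placed on the nonzero coefficients or on the eigenvalues of the precision matrix.

Suppose that $\ln n$ and $q$ are $o(\ln p)$, that $\ln(2q)=o(s)$, and that the bias caused by undetectable covariates tends to zero. We show that this bias fills an explicit convex set, and that a sequential procedure leaves no other first-order bias. For fixed $q$, this gives the local asymptotic minimax risk of smooth functionals, with its exact constant. The radius of the set is bounded over a class of graphs if and only if the class has bounded treewidth.

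We then allow $q>n$. For graphs of degree $d$, treewidth $t$ and edge strength $\kappa\le1/10$, the sample size necessary and sufficient for selection consistency has order $\kappa^{-2}\ln q+\kappa^{-1}\min(d,t)\,s\ln p$. This holds when $n,q\le p$, $8d\min(d,t)\le\ln p$, $d\ln q\le s\ln p$ and $ds\le p^{1/4}$.

**Keywords** Conditional models · Minimax risk · Multivariate regression · Precision matrix · Sequential procedure · Treewidth

## 1 Introduction

The subject of this article is the model

$$Y=X\mathcal B+E. \tag{1}$$

Here $Y$ is $n\times q$, $X$ is $n\times p$, and the rows of $E$ are independent $N_q(0,\Sigma)$ vectors, independent of $X$. The matrix $\mathcal B$ lies in the class $\mathbb B_s$ of matrices with at most $s$ nonzeros in each column. Unless otherwise stated, the entries of $X$ are independent $N(0,1)$ variables. The off-diagonal nonzeros of $\Omega=\Sigma^{-1}$ define a graph, such as a gene network after adjustment for genetic markers.

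Chen and Jiang (2020) estimate the graph by selecting covariates sequentially and treating the residual matrix as if it were $E$. Their justification requires exact recovery of the support of $\mathcal B$. For this they assume that $s=o(n^{1/6})$ and that the nonzero coefficients are of larger order than $n^{-1/6}$. They also argue that correlation among the responses should be used in the selection, while noting that a gain in efficiency is hard to prove. This leaves a basic question. When some covariates are too weak to be found, how well can residuals, or anything else, stand in for $E$?

Earlier answers fall into two groups. The first gives conditions under which adjustment is nearly harmless (Yin and Li 2011; Cai et al. 2013; Wang 2015). The closest result is that of Chen et al. (2016). Under bounds on the spectrum and the matrix $\ell_1$ norm of $\Omega$, and sufficient sparsity, their estimator is entrywise within $O\{(d\ln q+s\ln p)/n\}$ of an oracle, where $d$ is the maximum degree. It is efficient when this quantity is $o(n^{-1/2})$. Tan et al. (2022) remove the bias of the residual covariance when $p=O(n)$.

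The second group treats the two halves of (1) separately. With one response, undetectable covariates cause an error of order $s\ln p/n$ in the explained variance (Ingster et al. 2010; Verzelen and Gassiat 2018). Without covariates, $O(d\kappa^{-2}\ln q)$ observations identify the graph whatever the spectrum of $\Omega$, where $\kappa$ is the smallest nonzero absolute partial correlation (Misra et al. 2020; see also Kelner et al. 2020).

These results suggest that the costs of the two halves add. We show that in general they multiply, and we identify the multiplier. There are three main results.

(i) When $\ln n$ and $q$ are $o(\ln p)$, and under conditions A2–A3 below, we determine the first-order set of unavoidable biases. For fixed $q$, $s\to\infty$ and $s=o(n/\ln p)$, the local minimax risk of a smooth functional $\phi(\Sigma)$ is
$$\sigma_\phi^2/n+(W_\phi\,s\ln p/n)^2,$$
where $W_\phi$ is given by linear programming. Residuals from separate selection consistent regressions can be worse by an arbitrarily large factor.

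(ii) The largest relative bias that a graph permits lies between a power of its treewidth and its treewidth plus one. On planar graphs it has the order of the treewidth.

(iii) Under conditions B1–B3 below, which allow $q\gg n$, the sample size for graph selection has order $\kappa^{-2}\ln q+\kappa^{-1}\min(d,t)s\ln p$, where $t$ is the treewidth. The product appears although each response has only about $d+s$ parameters.

Section 2 describes the procedures and Sect. 3 states their properties and the matching lower bounds. Section 4 contains examples. All proofs are in the Appendix.

## 2 The joint sequential adjustment procedure

Write $x_i$ and $y_j$ for the columns of $X$ and $Y$, and $b_i^\top$ for the rows of $\mathcal B$. For an index set $A$, let $X(A)$ consist of the corresponding columns, let $H(A)$ be the projection onto their span, and let $\mathcal B_A$ consist of the corresponding rows. The law of $(X,Y)$ is $P_{\mathcal B,\Sigma}$, and its mixture over a prior $\pi$ on $\mathcal B$ is $P_{\pi,\Sigma}$.

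Put $\sigma_j^2=\Sigma_{jj}$, $\tau_j^2=1/\omega_{jj}$ and $\rho_{jk}=-\omega_{jk}\tau_j\tau_k$. The Euclidean and spectral norms are $\|\cdot\|$, and
$$|b|_\Omega^2=b^\top\Omega b,\qquad \|M\|_\Omega=\|\Omega^{1/2}M\Omega^{1/2}\|,\qquad \Sigma^{\rm or}=E^\top E/n,\qquad \epsilon=2s\ln p/n .$$
The letters $c,C$ denote positive constants, absolute unless stated otherwise.

The motivation is as follows. A covariate with row $b$ produces a noncentrality of about $n|b|_\Omega^2$. If this is below $2\ln p$, the covariate is lost among the irrelevant ones, and it adds $bb^\top$ to the apparent error covariance. Each response can carry $s$ such covariates. This leads to the convex set of finite sums

$$\mathcal K(\Omega)=\Big\{\sum_a w_av_av_a^\top:\ w_a\ge0,\ |v_a|_\Omega=1,\ \sum_{a:\,v_{aj}\ne0}w_a\le1\ \text{ for every } j\Big\}. \tag{2}$$

Grouping the vectors by their supports gives, for symmetric $D$,

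$$h_\Omega(D):=\max_{M\in\mathcal K(\Omega)}\operatorname{tr}(DM)=\max_w\sum_{\emptyset\ne S\subseteq\{1,\dots,q\}}w_S\,\lambda_{\max}(\Omega_{SS}^{-1}D_{SS}), \tag{3}$$

where $w_S\ge0$ and $\sum_{S\ni j}w_S\le1$ for every $j$. We call
$$\Lambda(\Omega)=\max_{M\in\mathcal K(\Omega)}\|M\|_\Omega\ \ge 1$$
the *confounding index* of $\Omega$.

The basic algorithm scores a covariate against the whole column space of the current residual matrix.

**Algorithm** $\mathcal A(Y,X,u)$

- *Initial step:* Set $A=\emptyset$ and $L=q+2\sqrt{qu}+2u$.
- *Selection step:* Let $Z=[I-H(A)]Y$ and $Q_i(A)=x_i^\top Z(Z^\top Z)^{-1}Z^\top x_i$. If $\max_iQ_i(A)>L$ and $|A|<n/2$, add a maximizer to $A$ and repeat.
- *Output:* the final set $\hat A$, the least squares rows $\hat b_i$ for $i\in\hat A$, and $\hat\Sigma=Z^\top Z/n$.

For a functional $\phi(\Sigma)$, a second stage makes the bias asymptotically nonrandom and then centres it.

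**Algorithm** $\Phi(Y,X,s)$

- *Stage I:* Run $\mathcal A$ with $u=\ln p+2\ln n$, and put $\hat\Omega=\hat\Sigma^{-1}$.
- *Stage II:* Let $\delta=(\epsilon+1/\ln p)^{1/4}$. Let $\psi$ equal $1$ on $[0,1+\delta]$, equal $0$ on $[1+2\delta,\infty)$, and be linear in between. With $\hat D=\nabla\phi(\hat\Sigma)$, compute
$$\tilde\Sigma=\hat\Sigma+\sum_{i\in\hat A}\psi\big(n|\hat b_i|_{\hat\Omega}^2/L\big)\hat b_i\hat b_i^\top,\qquad \hat\phi=\phi(\tilde\Sigma)-\frac\epsilon2\{h_{\hat\Omega}(\hat D)-h_{\hat\Omega}(-\hat D)\}.$$

When $q$ is large, $\mathcal A$ is applied to small groups of responses. Divide the sample into three equal parts.

**Algorithm** $\mathcal R(Y,X,m)$

- *Step 1:* On the first part, run $\mathcal A(Y(J),X,4\ln p)$ for every $J$ with $|J|\le m$. For each $j\in J$, regress $y_j$ on the selected covariates and $Y(J\setminus j)$. The residual, viewed as a linear form in the covariates and responses, is a *candidate* for $j$.
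- *Step 2:* For each $j$, let $f_j$ be the candidate with the smallest mean square on the second part. Let $a_{jk}$ be its coefficient on the $k$th response.
- *Step 3:* Let $\hat c_{jk}$ be the mean of $f_jf_k$ on the third part. For $j\ne k$, output
$$\hat\rho_{jk}=(\hat c_{jk}-\hat c_{jj}a_{kj}-\hat c_{kk}a_{jk})/(\hat c_{jj}\hat c_{kk})^{1/2}.$$

Two remarks are in order. (i) Scores of the type $Q_i$ are used in rank-aware pursuit (Davies and Eldar 2012) and canonical correlation search (Luo and Chen 2020). The correction in Step 3 is due to Liu (2013). (ii) Algorithm $\mathcal A$ runs in polynomial time and needs neither $s$ nor $\Omega$. Algorithm $\mathcal R$ calls it up to $q^m$ times, so we claim polynomial time for $\mathcal R$ only when $m$ is bounded.

## 3 Theoretical properties and lower bounds

All parameters may vary with $n$. The statements hold along arbitrary sequences satisfying the conditions, and hence uniformly. We begin with a moderate number of responses.

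- **A1** $\ln n=o(\ln p)$.
- **A2** $q=o(\ln p)$ and $\ln(2q)=o(s)$.
- **A3** $\Lambda(\Omega)\epsilon\to0$.

Condition A1 describes the ultra-high-dimensional case, for instance $\ln p=n^{0.3}$. The first part of A2 is also assumed by Chen and Jiang (2020). The second part allows the weights in (2) to be rounded to multiples of $1/s$. Condition A3 says that the unavoidable bias tends to zero.

**Theorem 1** *Assume A1–A3. Write $\Lambda=\Lambda(\Omega)$, and run $\mathcal A$ with $u=\ln p+2\ln n$.*

*(i) For every $\mathcal B\in\mathbb B_s$ there is a random $M\in\mathcal K(\Omega)$ such that*
$$\|\hat\Sigma-\Sigma^{\rm or}-\epsilon M\|_\Omega=o_p(\Lambda\epsilon).$$

*(ii) For every $M\in\mathcal K(\Omega)$ there are a prior $\pi$ on $\mathbb B_s$ and a covariance matrix $V$ such that*
$$\|V-\Sigma-\epsilon M\|_\Omega=o(\Lambda\epsilon),\qquad \|P_{\pi,\Sigma}-P_{0,V}\|_{\rm TV}\to0 .$$

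*(iii) Suppose also that $\sqrt{q/n}=o(\Lambda\epsilon)$. In the norm $\|\cdot\|_\Omega$, the estimator $\{1-\Lambda(\hat\Sigma^{-1})\epsilon/2\}\hat\Sigma$ has error at most $\{1+o_p(1)\}\Lambda s\ln p/n$. Conversely, every estimator has error at least $\{1-o(1)\}\Lambda s\ln p/n$ with probability at least $1/2-o(1)$, either at some $(\mathcal B,\Sigma)$ with $\mathcal B\in\mathbb B_s$, or at some $(0,V)$ with $\|V-\Sigma\|_\Omega\to0$.*

Thus the biases left by the procedure are, to first order, biases that no method can detect.

The proof of (i) rests on a self-bounding argument. When the algorithm stops, the remaining rows are small relative to a covariance that they have themselves inflated. If $\mu$ is the relative inflation, this gives roughly $\mu\le(1+\mu)\Lambda\epsilon$. Hence $\mu$ is small, however large the coefficients or the condition number may be.

Next, fix $q$ and a positive definite $\Sigma_*$, with inverse $\Omega_*$. Let $\phi$ be continuously differentiable on the positive definite matrices, with symmetric gradient $D\ne0$ at $\Sigma_*$. Define
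$$\sigma_\phi^2=2\operatorname{tr}\{(D\Sigma_*)^2\},\qquad W_\phi=h_{\Omega_*}(D)+h_{\Omega_*}(-D),\qquad R_n=\frac{\sigma_\phi^2}{n}+\Big(W_\phi\frac{s\ln p}{n}\Big)^2 .$$
Taking $S=\{1,\dots,q\}$ in (3) shows that $W_\phi>0$.

**Theorem 2** *Let $q$ be fixed. Assume A1, $s\to\infty$ and $s\ln p=o(n)$.*

*(i) If $\Sigma\to\Sigma_*$ and $\mathcal B\in\mathbb B_s$, the output of $\Phi$ satisfies*
$$\hat\phi-\phi(\Sigma)=n^{-1/2}\sigma_\phi N_n+\beta_n+o_p(R_n^{1/2}),$$
*where $N_n\to N(0,1)$ in law and $\beta_n$ is nonrandom, with $|\beta_n|\le W_\phi s\ln p/n$. In particular, for every $T$,*
$$\limsup_n \mathbb E\min[\{\hat\phi-\phi(\Sigma)\}^2/R_n,\,T]\le1 .$$

*(ii) For every estimator $\check\phi$ and every neighbourhood $\mathcal N$ of $\Sigma_*$,*
$$\lim_{T\to\infty}\liminf_n\sup_{\Sigma\in\mathcal N,\ \mathcal B\in\mathbb B_s}\mathbb E\min[\{\check\phi-\phi(\Sigma)\}^2/R_n,\,T]\ge1 .$$

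For $s=o(\sqrt n/\ln p)$ this is the classical efficiency bound. The theorem continues that bound through the transition and up to $s=o(n/\ln p)$.

It also lets us measure the cost of ignoring correlation in the selection. Let $\mathcal K^{\rm M}$ be the set (2) at $\Sigma_*$, with $|v_a|_\Omega=1$ replaced by $\max_j|v_{aj}|/\sigma_j\le1$. It contains $\mathcal K(\Omega_*)$. Let $W^{\rm M}_\phi$ be the length of the range of $\operatorname{tr}(DM)$ over $\mathcal K^{\rm M}$.

**Proposition 1** *Assume the conditions of Theorem 2. Suppose that the $j$th column of $\hat{\mathcal B}$ is computed from $(X,y_j)$ alone. Suppose also that it is zero with probability tending to one whenever the true column is zero and the error variance has a positive limit. Then every estimator based only on $Y-X\hat{\mathcal B}$ obeys Theorem 2(ii) with $W_\phi^{\rm M}$ in place of $W_\phi$.*

Section 4 shows that $W^{\rm M}_\phi/W_\phi$ is unbounded, even for two responses.

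We now relate the index to the graph. Let $\Lambda(G)$ be the supremum of $\Lambda(\Omega)$ over positive definite $\Omega$ whose graph is contained in $G$. Write $\operatorname{tw}(G)$ for the treewidth. The *factor width* of $\Omega$ (Boman et al. 2005) is the least $k$ such that $\Omega$ is a sum of positive semidefinite matrices, each supported on at most $k$ coordinates.

**Theorem 3**

*(i) $\Lambda(\Omega)$ is at most each of the following: the factor width of $\Omega$, its condition number, and the square root of its number of nonzero entries.*

*(ii) If $G'$ is a minor of $G$, then $\Lambda(G')\le\Lambda(G)$. If $G$ is chordal, then $\Lambda(G)=\operatorname{tw}(G)+1$.*

*(iii) There are absolute constants $c,c'>0$ such that every graph satisfies*
$$c\operatorname{tw}(G)^{c'}\le\Lambda(G)\le\operatorname{tw}(G)+1 ,$$
*and every planar graph satisfies $\Lambda(G)\ge c\operatorname{tw}(G)$.*

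The lower bounds use precision matrices that nearly enforce linear constraints, together with a planar device by which signals cross. Related constructions appear in Colin de Verdière (1998). They also appear in Kelner et al. (2021), who found a treewidth dichotomy for a different problem, the preconditioned Lasso.

Finally, let $q$ be large. Let $N[j]$ consist of $j$ and its neighbours, and define the local index
$$\Lambda_m(\Omega)=\max_j\min\{\Lambda(\Sigma_{JJ}^{-1}):\ N[j]\subseteq J,\ |J|\le m\}.$$
For integers $d,t\ge1$, put $g=\min(d,t)$.

- **B1** $q\to\infty$ and $\max(n,q)\le p$.
- **B2** $8gd\le\ln p$ and $d\ln q\le s\ln p$.
- **B3** $d<q$ and $ds\le p^{1/4}$.

Condition B2 says that the search over covariates dominates the search over neighbours. Condition B3 is used only for the lower bounds.

**Theorem 4** *Assume B1 and $\mathcal B\in\mathbb B_s$.*

*(i) Let $m\le\ln p$ and $\Delta=\{\Lambda_m(\Omega)s\ln p+m\ln q\}/n\le c$. With probability tending to one, the output of $\mathcal R$ satisfies*
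$$\max_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|\le C\{\sqrt{\ln q/n}+\Delta\}. \tag{4}$$
*If the graph has degree at most $d$ and treewidth at most $t$, then $\Lambda_{8gd}(\Omega)\le2g+2$.*

*(ii) Let the rows of $X$ be independent centred normal vectors with any common nonsingular covariance, and let the degree be at most $d$. In Step 1, take as candidates all regressions of $y_j$ on at most $d$ other responses and $(d+1)s$ covariates. If $\Delta=ds\ln p/n\le c$, then (4) holds with probability tending to one.*

Part (i) adapts to other structures as well. By Theorem 3(i), $\Lambda_{d+1}(\Omega)$ is at most the condition number of $\Omega$. It is at most $2$ if $\Omega$ is diagonally dominant after rescaling, because such matrices have factor width at most $2$ and are closed under Schur complements. This covers all models with nonnegative partial correlations (see Kelner et al. 2020).

Let $\mathcal O(d,t,\kappa)$ be the class of precision matrices with degree at most $d$, treewidth at most $t$, and $|\rho_{jk}|\ge\kappa$ on every edge.

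**Theorem 5** *Assume B1 and $0<\kappa\le1/10$, and put*
$$n^*=\frac{\ln q}{\kappa^2}+\frac{\min(d,t)\,s\ln p}{\kappa}.$$

*(i) Assume B2 and $n\ge Cn^*$, and run $\mathcal R$ with $m=8gd$. Then $\{(j,k):|\hat\rho_{jk}|>\kappa/2\}$ is the true edge set with probability tending to one, uniformly over $\mathbb B_s\times\mathcal O(d,t,\kappa)$. If $t\ge d$, the procedure of Theorem 4(ii) achieves this without B2.*

*(ii) Assume B3 and $n\le cn^*$. Then every procedure selects a wrong graph with probability at least $1/2-o(1)$ somewhere in that class.*

*(iii) Assume B3, $d\ge6$, $s\ge2$, $q\ge3d^2$ and $n\le c\,ds\ln p/\kappa$. There are two precision matrices with planar graphs of degree at most $d$, one with $\rho_{12}=0$ and one with $\rho_{12}\ge\kappa$, with the following property. For every test between them, the sum of the two worst-case error probabilities over $\mathbb B_s$ is at least $1-o(1)$.*

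In (iii) the other edges may be weaker than $\kappa$. A minor-closed class of unbounded treewidth contains all planar graphs. So, under the conditions above, the estimation of partial correlations over a minor-closed class obeys a dichotomy. Adjustment costs $O(s\ln p/n)$ if the treewidth of the class is bounded, and it costs the full order $ds\ln p/n$ otherwise.

## 4 Examples

*The gain from joint selection.* Take $\phi=\ln\tau_j^2$, the log variance of the $j$th conditional model. Then $D=\omega_j\omega_j^\top/\omega_{jj}$, where $\omega_j$ is the $j$th column of $\Omega$, and $\sigma_\phi^2=2$.

The coefficient of $w_S$ in (3) is $\Omega_{jS}\Omega_{SS}^{-1}\Omega_{Sj}/\omega_{jj}$. This is the fraction of $\omega_{jj}$ that would be lost if the responses in $S$ were unobserved. For separate regressions,
$$W_\phi^{\rm M}=\Big(\sum_k|\omega_{jk}|\sigma_k\Big)^2\Big/\omega_{jj}.$$
Some values follow. In the last row, vertex 1 is the centre of a star with $d$ leaves, $\omega_{kk}=1$ for all $k$, and $\omega_{1k}=1/(2\sqrt d)$ for each leaf $k$.

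| Model | $\phi$ | $W_\phi$ | $W_\phi^{\rm M}$ |
|---|---|---|---|
| One response | $\ln\sigma^2$ | $1$ | $1$ |
| $\Sigma=I_2$ | $\rho_{12}$ | $1$ | $2$ |
| Two responses with correlation $\rho$ | $\ln\tau_1^2$ | $1+\rho^2$ | $(1+\lvert\rho\rvert)/(1-\lvert\rho\rvert)$ |
| Star | $\ln\tau_1^2$ | $5/4$ | at least $(1+\sqrt d/2)^2$ |

The star has condition number $3$, so a large gain does not require ill conditioning.

*How a false edge arises.* Let $z_1,\dots,z_r,\xi_1,\xi_2$ be independent $N(0,1)$ variables, and put $e_l=\sum_iz_i+\xi_l$ for $l=1,2$. Let $\Omega_0$ be the precision matrix of $(e_1,e_2,z_1,\dots,z_r)$. It has $\rho_{12}=0$.

Now add independent noise of variance $\gamma$ to each observed $z_i$, leaving $e_1,e_2$ unchanged. Call the new precision matrix $\Omega_1$, and put $a=1/(1+\gamma)$ and $\nu=r\gamma a$. Given the noisy $z_i$, the pair $(e_1,e_2)$ has covariance $I+\nu\mathbf 1\mathbf 1^\top$, and both means equal $a$ times the sum of the noisy $z_i$. Hence, with $i\ne i'$ indexing the $z$ variables,

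$$\rho_{12}=\frac{\nu}{1+\nu},\quad \omega_{11}=\frac{1+\nu}{1+2\nu},\quad \omega_{1i}=\frac{-a}{1+2\nu},\quad \omega_{ii'}=\frac{2a^2}{1+2\nu},\quad \omega_{ii}=a+\frac{2a^2}{1+2\nu}. \tag{5}$$

The entries of $\Omega_0$ are obtained at $\gamma=0$. Weak covariates can supply noise of order $\epsilon$ to each $z_i$, and together these produce a false edge of order $r\epsilon$.

## Appendix: Proofs

Two facts follow directly from (2).

**(F1)** If $\mathcal B\in\mathbb B_s$ and $|b_i|_\Omega^2\le\theta$ for all $i$, then $\mathcal B^\top\mathcal B\in s\theta\,\mathcal K(\Omega)$.

**(F2)** If $\Omega'\preceq k\Omega$, then $\mathcal K(\Omega)\subseteq k\mathcal K(\Omega')$. Hence $\Lambda(\Omega')/\Lambda(\Omega)\to1$ whenever $\|\Omega'^{-1}-\Sigma\|_\Omega\to0$.

We use the standard bounds for Gaussian sample covariance matrices, quadratic forms and nets (Vershynin 2018, Chaps. 4 and 6). We also use $P(\chi_q^2>q+2\sqrt{qu}+2u)\le e^{-u}$ (Laurent and Massart 2000).

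### A.1 What the algorithm leaves unselected

**Lemma 1** *Let $\mathcal B\in\mathbb B_s$, $u,v>0$ and $\eta=\{(qs+v)/n\}^{1/2}$. Suppose that $\eta\le c$ and $\Lambda(\Omega)sL/n\le c$. Let $A_0$ index the nonzero rows of $\mathcal B$, and put*
$$\mathcal Z=[X(A_0),E\Omega^{1/2}],\qquad U=A_0\setminus\hat A,\qquad \mu=\|\mathcal B_U^\top\mathcal B_U\|_\Omega .$$
*With probability at least $1-npe^{-u}-3e^{-v}$, the following hold.*

*(a) $\hat A\subseteq A_0$ and $\|\mathcal Z^\top\mathcal Z/n-I\|\le C\eta$.*

*(b) $\mu\le C\{\Lambda(\Omega)sL/n+\eta^2\}$.*

*(c) There are scalar multiples $b_i'$ of $b_i$, $i\in U$, with*
$$|b_i'|_\Omega^2\le(1+C\eta+C\mu)L/n,\qquad \sum_{i\in U}|b_i-b_i'|_\Omega^2\le C\eta^2 .$$

*(d) $\|\hat\Sigma-\Sigma^{\rm or}-\sum_{i\in U}b_i'b_i'^\top\|_\Omega\le C\eta(\eta+\sqrt\mu)$.*

*Proof.* Put $K=|A_0|$, so that $K\le qs<n/4$. Consider the run of the algorithm restricted to $A_0$. It visits at most $n$ sets and is independent of the other columns. At each visited set, the score of any other column is $\chi_q^2$. Except with probability $npe^{-u}$, none of these scores exceeds $L$, and the actual run equals the restricted one. The Gram bound in (a) fails with probability at most $2e^{-v}$.

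Fix a proper subset $A$ of $A_0$. For the moment put $U=A_0\setminus A$, and let
$$V=\Sigma+\mathcal B_U^\top\mathcal B_U,\qquad c_i=V^{-1/2}b_i,\qquad n_A=n-|A| .$$
Let the columns of $O$, a function of $X(A)$, be an orthonormal basis of the orthogonal complement of the span of $X(A)$. Given $X(A)$, the rows of $O^\top X(U)$ and $R=O^\top YV^{-1/2}$ are $n_A$ independent copies of a jointly normal pair $(x,r)$. Both $x$ and $r$ are standard normal, and $\mathbb E(x_ir)=c_i$. Define
$$z_i=\|c_i\|-\frac{x_i^\top ORc_i}{n_A\|c_i\|},\qquad i\in U .$$

For a unit vector $a$, the sum $-\sum a_iz_i$ is the centred average of $n_A$ copies of $x^\top D_ar$, where $D_a$ has rows $a_ic_i^\top/\|c_i\|$. This is a quadratic form in a standard normal vector, with Frobenius norm at most $\|D_a\|_F=1$. Therefore
$$P\Big\{\sum a_iz_i>C\big(\sqrt{w/n_A}+w/n_A\big)\Big\}\le e^{-w}.$$
Take $w=3K+v$. A union bound over a $1/2$-net of at most $5^K$ vectors and over the $2^K$ sets $A$ gives $\sum z_i^2\le C\eta^2$ for all $A$, except with probability $e^{-v}$.

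Work on the intersection of these events, and take $A=\hat A$. If $U$ is empty, (b) and (c) are trivial. Otherwise, $R=O^\top\mathcal ZP$ for a matrix $P$ with orthonormal columns, so $\|R\|^2\le n(1+C\eta)$. The stopping rule gives
$$x_i^\top ORc_i/\|c_i\|\le\sqrt{Q_i(A)}\,\|R\|\le\sqrt L\,\|R\| .$$
Hence $\|c_i\|\le\theta+|z_i|$, where $\theta=(1+C\eta)\sqrt{L/n}$.

Set $b_i'=b_i\min(1,\theta/\|c_i\|)$. Since $\Omega\preceq(1+\mu)V^{-1}$,
$$|b_i'|_\Omega^2\le(1+\mu)\theta^2,\qquad \sum_{i\in U}|b_i-b_i'|_\Omega^2\le C(1+\mu)\eta^2 .$$
By (F1) and the triangle inequality,
$$\sqrt\mu=\|\mathcal B_U\Omega^{1/2}\|\le\sqrt{1+\mu}\,\big\{\sqrt{\Lambda(\Omega)s\theta^2}+C\eta\big\}.$$
The expression in braces is at most $1/2$ when $c$ is small. This gives $\mu\le1/3$, and then (b) and (c).

For (d), put $W=E\Omega^{1/2}$ and $F=[I-H(A)]X(U)\mathcal B_U\Omega^{1/2}$. Then
$$n\,\Omega^{1/2}(\hat\Sigma-\Sigma^{\rm or})\Omega^{1/2}=-W^\top H(A)W+W^\top F+F^\top W+F^\top F .$$
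By (a), $\|H(A_0)W\|\le C\eta\sqrt n$ and $\|F\|\le C\sqrt{n\mu}$. The columns of $F$ lie in the span of $X(A_0)$. So the first three terms have norm at most $Cn\eta(\eta+\sqrt\mu)$.

The matrix $X(U)^\top[I-H(A)]X(U)/n$ is a Schur complement of the Gram matrix of $X(A_0)$, so it is within $C\eta$ of $I$. Thus $F^\top F/n$ is within $C\eta\mu$ of $\Omega^{1/2}\mathcal B_U^\top\mathcal B_U\Omega^{1/2}$. By (c), replacing the $b_i$ by the $b_i'$ changes this matrix by at most $C\eta(\eta+\sqrt\mu)$. ∎

### A.2 What can be hidden

The next lemma is a truncated second moment argument. Truncation on every subset of the rows is the device used for multiple-access resolvability (Steinberg 1998). The analogy between sparse multivariate regression and multiple-access channels was developed by Jin and Rao (2013).

**Lemma 2** *Let $b_1,\dots,b_K\in\mathbb R^q$ satisfy $n|b_i|_\Omega^2\le2\alpha\ln p$, and put $V=\Sigma+\sum b_ib_i^\top$. Take $K$ disjoint blocks of $\lfloor p/K\rfloor$ rows. Let $\pi$ place $b_i$ at a uniform position in the $i$th block, independently over $i$, with all other rows zero. Suppose that either*

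*(a) $\alpha\in(0,1)$ is fixed and $K=p^{o(1)}$, or*

*(b) $\alpha=1/20$ and $K\le p^{1/4}$.*

*Then $\|P_{\pi,\Sigma}-P_{0,V}\|_{\rm TV}\to0$ as $p\to\infty$, uniformly in $n$, $q$, $\Sigma$ and the $b_i$.*

*Proof.* Fix a placement. For $T\subseteq\{1,\dots,K\}$, consider $Y$ together with the columns carrying $b_i$, $i\in T$. Let $\ell_T$ be the log likelihood ratio of these variables under the placement against $P_{0,V}$. Its mean under the placement is
$$I_T=\frac n2\ln\frac{\det V}{\det(V-\sum_Tb_ib_i^\top)}\le\frac n2\sum_{i\in T}|b_i|_\Omega^2\le\alpha|T|\ln p .$$

Let $\varrho_l$ be the canonical correlations between these covariates and the responses, so that $I_T=-\frac n2\sum_l\ln(1-\varrho_l^2)$. In canonical coordinates, $\ell_T-I_T$ is a sum of independent terms $\varrho_l(\xi^2-\xi'^2)/2$, with $n$ terms for each $l$ and with $\xi,\xi'$ independent standard normal. For $0<a\le1$, Bernoulli's inequality gives
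$$\mathbb Ee^{a\ell_T}=e^{aI_T}\prod_l(1-a^2\varrho_l^2)^{-n/2}\le e^{(a+a^2)I_T}.$$
Let $\mathcal E$ be the event that $\ell_T\le\beta|T|\ln p$ for all $T$. By Markov's inequality, its complement has probability at most
$$\pi_1=\big(1+p^{-\{a\beta-(a+a^2)\alpha\}}\big)^K-1 .$$

Let $\mathcal L$ be the likelihood ratio averaged over placements. Let $\tilde{\mathcal L}$ be the same average with each term multiplied by the indicator of its own event $\mathcal E$. Write $\mathbb E_0$ for expectation under $P_{0,V}$. Then $0\le\mathbb E_0(\mathcal L-\tilde{\mathcal L})\le\pi_1$.

Suppose that two placements agree exactly on $T$. Under $P_{0,V}$, given $Y$ and the shared columns, their likelihood ratios are independent, each with mean $e^{\ell_T}$. The product of the truncated ratios therefore has mean at most
$$\mathbb E_0\big[e^{2\ell_T}1\{\ell_T\le\beta|T|\ln p\}\big]\le p^{\beta|T|}.$$
Such agreement has probability at most $(2K/p)^{|T|}$. Hence $\mathbb E_0\tilde{\mathcal L}^2\le1+\pi_2$, where $\pi_2=(1+2Kp^{\beta-1})^K-1$. It follows that
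$$\mathbb E_0|\mathcal L-1|\le\pi_1+(\pi_2+2\pi_1)^{1/2}.$$
In case (a), take $\beta=(1+\alpha)/2$ and $a=(1-\alpha)/4$. In case (b), take $\beta=9/20$ and $a=1$. In both cases $\pi_1,\pi_2\to0$. ∎

**Lemma 3** *Let $\ln(2q)=o(s)$, fix $\alpha\in(0,1)$, and let $M\in\mathcal K(\Omega)$. For large $n$ there are at most $qs$ vectors $b_i$, at most $s$ of them nonzero in any coordinate, such that*
$$n|b_i|_\Omega^2=2\alpha\ln p,\qquad \Big\|\sum b_ib_i^\top-\alpha^2\epsilon M\Big\|_\Omega=o\{\Lambda(\Omega)\epsilon\}.$$

*Proof.* Represent $M$ as in (2). Round the numbers $\alpha sw_a$ independently up or down to integers $N_a$ with the same means. Take $N_a$ copies of $(2\alpha\ln p/n)^{1/2}v_a$. By Chernoff's bound, some coordinate is used more than $s$ times with probability at most $qe^{-c(1-\alpha)^2s}$, which tends to zero.

Since $\operatorname{Var}N_a\le sw_a$, the matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) gives
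$$\mathbb E\Big\|\sum_a(N_a-\alpha sw_a)v_av_a^\top\Big\|_\Omega\le\sqrt{2s\Lambda(\Omega)\ln(2q)}+\ln(2q)=o\{s\Lambda(\Omega)\}.$$
By Markov's inequality, some outcome has both required properties. ∎

### A.3 Proof of Theorem 1

(i) Apply Lemma 1 with $v=s$. Here $npe^{-u}=1/n$, $L=\{2+o(1)\}\ln p$ and $\eta^2=o(\epsilon)$, so $\mu=O(\Lambda\epsilon)$. By (c) and (F1), $\sum b_i'b_i'^\top=\{1+o(1)\}\epsilon M$ for some $M\in\mathcal K(\Omega)$. The bound in (d) is $o(\Lambda\epsilon)$.

(ii) Apply Lemma 2(a) to the vectors of Lemma 3, noting that $qs\le n=p^{o(1)}$. Then let $\alpha$ increase to $1$ sufficiently slowly.

(iii) We have $\|\Sigma^{\rm or}-\Sigma\|_\Omega=O_p(\sqrt{q/n})$. By (i), the eigenvalues of $\Omega^{1/2}\hat\Sigma\Omega^{1/2}$ are within $o_p(\Lambda\epsilon)$ of $[1,1+\Lambda\epsilon]$. Together with (F2), this gives the upper bound.

For the lower bound, use (ii) with $\|M\|_\Omega=\Lambda$. An estimate cannot be at distance less than $\|V-\Sigma\|_\Omega/2$ from both $V$ and $\Sigma$. ∎

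### A.4 Proofs of Theorem 2 and Proposition 1

Constants in this subsection may depend on $q$ and $\Sigma_*$.

*Theorem 2(i).* Apply Lemma 1 with $v=s$. Then $\eta^2=O(\epsilon/\ln p)$ and $\|\hat\Omega-\Omega\|=O_p(\sqrt\epsilon)$. The Gram bound in (a), applied to the least squares formula, gives $\sum_{i\in\hat A}\|\hat b_i-b_i\|^2\le C\eta^2$.

Put $\Psi_\Omega(b)=\psi(n|b|_\Omega^2/L)bb^\top$. This map is Lipschitz in $b$ with constant $C\delta^{-1}\sqrt{L/n}$. Near $\Omega_*$, it is Lipschitz in $\Omega$ with constant $C\delta^{-1}L/n$. Since $\eta+\mu=o(\delta)$, Lemma 1(c) gives $\Psi_\Omega(b_i')=b_i'b_i'^\top$. There are at most $qs$ nonzero rows, so the Cauchy–Schwarz inequality yields
$$\sum_{i\in\hat A}\|\Psi_{\hat\Omega}(\hat b_i)-\Psi_\Omega(b_i)\|+\sum_{i\in U}\|b_i'b_i'^\top-\Psi_\Omega(b_i)\|=O_p\{\delta^{-1}(\eta\sqrt\epsilon+\epsilon^{3/2})\}=O_p(\delta\epsilon).$$
By Lemma 1(d),
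$$\tilde\Sigma=\Sigma^{\rm or}+\sum_i\Psi_\Omega(b_i)+o_p(\epsilon).$$

The sum is nonrandom and, by (F1), lies in $\{1+o(1)\}\epsilon\mathcal K(\Omega)$. Its trace inner product with $D$ is therefore within $o(\epsilon)$ of the interval $[-\epsilon h_{\Omega_*}(-D),\,\epsilon h_{\Omega_*}(D)]$. By (3), $h$ is continuous in both arguments, so Stage II subtracts the midpoint of this interval up to $o_p(\epsilon)$. The half-length of the interval is $W_\phi s\ln p/n$. The delta method and the central limit theorem for $\Sigma^{\rm or}$ complete the proof.

*Theorem 2(ii).* Let $M^+$ and $M^-$ maximize and minimize $\operatorname{tr}(DM)$ on $\mathcal K(\Omega_*)$. Fix $\alpha<1$. Lemma 3 gives two lists of rows whose sums of outer products are $M_n^\pm=\alpha^2\epsilon M^\pm+o(\epsilon)$. Let $\pi^\pm$ be the corresponding priors.

For a fixed symmetric matrix $H$, put $V_H=\Sigma_*+H/\sqrt n$. Apply Lemma 2(a) with a constant in $(\alpha,1)$. Both mixtures $P_{\pi^\pm,V_H-M_n^\pm}$ are within $o(1)$ of $P_{0,V_H}$ in total variation. Their targets are
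$$\phi(V_H-M_n^\pm)=\phi(V_H)-k_n\mp\alpha^2W_\phi\epsilon/2+o(\epsilon),$$
where $k_n=\alpha^2\epsilon\operatorname{tr}\{D(M^++M^-)\}/2$.

Put $\beta=\alpha^2W_\phi\epsilon/(2\sqrt{R_n})$ and $\gamma^2=\sigma_\phi^2/(nR_n)$, so that $\alpha^{-4}\beta^2+\gamma^2=1$. For $T\ge9$, let $T'=(\sqrt T-2)^2-1$. Treating the cases $|x|\le\sqrt T-1$ and $|x|>\sqrt T-1$ separately gives
$$\tfrac12\sum_\pm\min\{(x\pm\beta)^2,T\}\ge\beta^2+\min(x^2,T').$$
The loss is bounded and Lipschitz. So, for every finite set $\mathcal H$ of symmetric matrices, the supremum in the theorem is at least
$$\beta^2+\gamma^2\max_{H\in\mathcal H}\mathbb E_{0,V_H}\min\big[n\{\check\phi+k_n-\phi(V_H)\}^2/\sigma_\phi^2,\ T'\big]-o(1).$$

Under $P_{0,V_H}$, the matrix $Y$ is an ordinary normal sample and $X$ is independent randomization. By the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), the supremum over $\mathcal H$ of the lower limit of the displayed maximum is at least $\mathbb E\min(\chi_1^2,T')$. The lower limit of the risk is therefore at least $\min\{\alpha^4,\mathbb E\min(\chi_1^2,T')\}$. Let $\alpha\to1$ and $T\to\infty$. ∎

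*Proposition 1.* Choose $M^\pm\in\mathcal K^{\rm M}$ attaining the ends of the range of $\operatorname{tr}(DM)$. From their representations take $\lfloor\alpha sw_a\rfloor$ copies of $(2\alpha\ln p/n)^{1/2}v_a$, and form the two mixtures as above.

Apply Lemma 2(a) to one response at a time. The law of $(X,y_j)$ is within $o(1)$ of a law under which the $j$th column of $\mathcal B$ is zero. Hence the residual matrix equals $Y$ with probability tending to one. Under both mixtures the rows of $Y$ are exactly independent $N_q(0,V_H)$ vectors. The preceding proof now applies unchanged. ∎

### A.5 Proof of Theorem 3

(i) For $M$ as in (2),
$$\|M\|_\Omega=\max\Big\{\Big|\sum_aw_ac_av_a\Big|_\Omega^2:\ \sum_aw_ac_a^2=1\Big\}.$$
Let $\Omega'\succeq0$ be supported on $k$ coordinates. The vectors $v_a$ that meet these coordinates have total weight at most $k$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_aw_ac_av_a\Big|_{\Omega'}^2\le k\sum_aw_ac_a^2|v_a|_{\Omega'}^2 .$$
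Summing over a decomposition of $\Omega$ gives the factor width bound.

The same inequality holds for the identity matrix with $k=1$. Comparing $|\cdot|_\Omega$ with $\|\cdot\|$ then gives the condition number bound. Finally,
$$\|M\|_\Omega^2\le\sum_{a,a'}w_aw_{a'}(v_a^\top\Omega v_{a'})^2\le\sum_{(j,k):\,\omega_{jk}\ne0}\Big(\sum_{a:\,v_{aj}\ne0}w_a\Big)\Big(\sum_{a':\,v_{a'k}\ne0}w_{a'}\Big),$$
and each summand on the right is at most $1$.

A graph of treewidth $t$ has an elimination order in which each vertex has at most $t$ neighbours when it is eliminated. Cholesky factorization in this order shows that the factor width is at most $t+1$. This proves the upper bound in (iii).

*A lifting construction.* Let $\Omega^\circ$ be positive definite. Let $\Gamma$ have full column rank and at most $k$ nonzeros in each row. Suppose that $F$ and $\tilde\Omega$ are symmetric, have graphs contained in $G$, and satisfy
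$$F\succeq0,\qquad \ker F=\operatorname{range}\Gamma,\qquad \Gamma^\top\tilde\Omega\Gamma=\Omega^\circ .$$
Put $\Omega^{(N)}=NF+\tilde\Omega$ and $P_N=[\Gamma,N^{-1/2}\Gamma_\perp]$, where the columns of $\Gamma_\perp$ are a basis of $(\ker F)^\perp$. As $N\to\infty$,

$$P_N^\top\Omega^{(N)}P_N\to\operatorname{diag}(\Omega^\circ,\ \Gamma_\perp^\top F\Gamma_\perp)\succ0 . \tag{6}$$

So $\Omega^{(N)}$ is positive definite for large $N$, and $\Gamma^\top\Omega^{(N)}\Gamma=\Omega^\circ$. Replacing $(w_a,v_a)$ by $(w_a/k,\Gamma v_a)$ in (2) shows that

$$\Lambda(G)\ge\Lambda(\Omega^{(N)})\ge\Lambda(\Omega^\circ)/k . \tag{7}$$

(ii) Let $G'$ be a minor of $G$, and let the graph of $\Omega^\circ$ be contained in $G'$. Take the columns of $\Gamma$ to be the indicators of the branch sets. Let $F$ be the sum of the Laplacians of the branch sets and the identity on the unused vertices. To form $\tilde\Omega$, put each diagonal entry of $\Omega^\circ$ at a vertex of its branch set, and each nonzero off-diagonal entry on an edge joining the two branch sets. Then (7) holds with $k=1$, which proves monotonicity.

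For the complete graph $K_r$, take $\Omega=\mathbf 1\mathbf 1^\top+\gamma I$ and $M=I/(1+\gamma)\in\mathcal K(\Omega)$. Letting $\gamma\to0$ gives $\Lambda(K_r)\ge r$. A chordal graph contains a clique of size $\operatorname{tw}(G)+1$, which proves the equality.

(iii) On an $r\times r$ chessboard, put a vertex at the centre of each square and at the midpoint of each side of each square. In each square, join the centre to the four midpoints, and join consecutive midpoints. The resulting graph $G_r$ is planar.

In a given square, denote the values at the centre and at the west, east, south and north midpoints by $z_C,z_W,z_E,z_S,z_N$. Let $F$ be the quadratic form obtained by summing
$$(z_C-z_W-z_S)^2+(z_C-z_E-z_S)^2+(z_C-z_W-z_N)^2$$
over all squares, and adding $(z_W-z_S)^2$ for each square on the main diagonal. Every term involves a clique of $G_r$.

The kernel of $F$ consists of the vectors $\Gamma x$, $x\in\mathbb R^r$, given in square $(i,l)$ by
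$$z_W=z_E=x_i,\qquad z_S=z_N=x_l,\qquad z_C=x_i+x_l .$$
Thus $k=2$. The monomial $x_ix_l$ equals $z_Wz_S$ in square $(i,l)$, and these two vertices are adjacent. Hence a suitable $\tilde\Omega$ exists for every $\Omega^\circ$. By (7), $\Lambda(G_r)\ge r/2$.

The graph $G_r$ is contained in a grid of side $2r+1$ with one diagonal added in each unit square. The latter is a minor of the plain grid of side $6r+3$. To see this, contract $3\times3$ blocks, after reassigning one corner cell at each meeting point of four blocks so as to create the required diagonal contact. Consequently, a grid minor of side $l$ implies $\Lambda(G)\ge cl$.

Every graph of treewidth $t$ has a grid minor of side at least $ct^{c'}$ (Chekuri and Chuzhoy 2016). Every planar graph of treewidth $t$ has one of side at least $ct$ (Robertson et al. 1994). ∎

### A.6 Proof of Theorem 4

For a linear form in a new observation $(x,y)$, let $\|\cdot\|_2$ denote its population $L_2$ norm. Put $\zeta_j=\tau_j^2\omega_j^\top(y-\mathcal B^\top x)$. This variable has variance $\tau_j^2$ and is independent of $(x,y_{-j})$. Every candidate for $j$ has the form $\zeta_j+f'$, with $f'$ linear in $(x,y_{-j})$.

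*Step 1: there is a good candidate.* For each $j$, choose $J$ attaining the minimum in the definition of $\Lambda_m$. Apply Lemma 1 to $Y(J)$ on the first part of the sample, with $v=2\ln p$. Here $L\le13\ln p$ and $\eta^2\le C\Delta$. The failure probability is $O(p^{-2})$, so the lemma holds for all $j$ with probability tending to one.

Let $f^*$ be the population residual of the $j$th response on the selected covariates and the other responses in $J$. Let $V$ be the covariance of the responses in $J$ given those covariates. Since $N[j]\subseteq J$, we have $(\Sigma_{JJ}^{-1})_{jj}=\omega_{jj}$. Therefore
$$\|f^*\|_2^2=1/(V^{-1})_{jj}\le(1+\mu)\tau_j^2\le(1+C\Delta)\tau_j^2 .$$

Let $f$ be the fitted residual. The form $f-f^*$ is orthogonal to $f^*$ in the population and to $f$ in the sample. The Gram bound of Lemma 1(a) then gives
$$\|f-f^*\|_2^2=\mathbb E\{(f-f^*)f\}\le C\eta\|f-f^*\|_2\|f\|_2 .$$
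Hence $\|f\|_2^2\le\|f^*\|_2^2/(1-C\eta^2)$, and so
$$\|f-\zeta_j\|_2^2=\|f\|_2^2-\tau_j^2\le C\Delta\tau_j^2 .$$

In part (ii), one of the regressions uses exactly the neighbours of $j$ and the covariates acting on $N[j]$. For this regression $f^*=\zeta_j$. The same calculation applies, with the Gram bound for the whitened vector of the at most $(d+1)(s+1)$ variables involved.

*Step 2: validation finds a good candidate.* In both parts, the logarithm of the number of candidates is at most $Cn\Delta$. Condition on the first part of the sample, and let $\mathbb P_n$ denote the mean on the second. By Bernstein's inequality, with probability tending to one, all candidates satisfy
$$|\mathbb P_nf'^2-\|f'\|_2^2|\le\|f'\|_2^2/4,\qquad |\mathbb P_n\zeta_jf'|\le C\sqrt\Delta\,\tau_j\|f'\|_2 .$$
Compare the minimizer with the candidate of Step 1. The term $\mathbb P_n\zeta_j^2$ cancels, and we obtain $\|f_j-\zeta_j\|_2^2\le C\Delta\tau_j^2$.

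*Step 3: the bias is a product of two errors.* We have $\mathbb E(\zeta_jf_k)=\tau_j^2a_{kj}$ and $\mathbb E(\zeta_j\zeta_k)=-\rho_{jk}\tau_j\tau_k$. Therefore
$$\mathbb E(f_jf_k)-\tau_j^2a_{kj}-\tau_k^2a_{jk}-\rho_{jk}\tau_j\tau_k=\mathbb E\{(f_j-\zeta_j)(f_k-\zeta_k)\}.$$
The right side is at most $C\Delta\tau_j\tau_k$ in absolute value. Moreover, $\tau_j^2|a_{kj}|\le\tau_j\|f_k\|_2\le2\tau_j\tau_k$, and $\|f_j\|_2^2=\{1+O(\Delta)\}\tau_j^2$.

On the third part of the sample, with probability tending to one,
$$|\hat c_{jk}-\mathbb E(f_jf_k)|\le C\tau_j\tau_k\sqrt{\ln q/n}\quad\text{for all } j,k .$$
These bounds give (4).

*The bound on $\Lambda_{8gd}$.* If $d\le t$, take $J=N[j]$, for which the factor width is at most $d+1$.

Otherwise, root a tree decomposition of width at most $t$. For each vertex of $N[j]$, mark a node whose bag contains it. Close the marked set under least common ancestors, a standard device in graph algorithms. At most $2(d+1)$ nodes are then marked. Let $J$ be the union of their bags, so that $|J|\le2(d+1)(t+1)\le8gd$.

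Each component of unmarked nodes is adjacent to at most two marked nodes. If there are two, one is the nearest marked ancestor of the other. Form a tree on the marked nodes by joining each to its nearest marked ancestor, and enlarge each bag by the original bag of that ancestor. The nodes containing a given vertex remain connected.

The matrix $\Sigma_{JJ}^{-1}$ is a Schur complement of $\Omega$. So two vertices are adjacent in its graph only if they are joined by a path with no interior vertex in $J$. Two such vertices either share a marked bag, or both occur in one unmarked component and hence in marked bags adjacent to it. In either case they share an enlarged bag.

The graph of $\Sigma_{JJ}^{-1}$ thus has treewidth at most $2t+1$, and Theorem 3 gives $\Lambda(\Sigma_{JJ}^{-1})\le2t+2$. ∎

### A.7 Proof of Theorem 5

(i) Under B2, Theorem 4(i) applies with $\Delta\le Cgs\ln p/n$. If $n\ge Cn^*$ with $C$ large, the right side of (4) is below $\kappa/2$. For $t\ge d$, Theorem 4(ii) gives the same conclusion.

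(ii) It suffices to treat the two terms of $n^*$ separately. For the first, take $\mathcal B=0$ and the $\binom q2$ correlation matrices having a single pair with correlation $\kappa$. Each sample has Kullback–Leibler divergence at most $n\kappa^2$ from an $N_q(0,I)$ sample. Fano's inequality gives the claim when $n\le\ln q/(2\kappa^2)$.

For the second term, suppose first that $g\ge2$. Use the example of Sect. 4 with $r=g-1$ and $\nu=2\kappa$. Then $a\ge4/5$ and $\gamma\le5\kappa/(2r)$. By (5), $\rho_{12}=0$ under $\Omega_0$ and $\rho_{12}\ge\kappa$ under $\Omega_1$. All other partial correlations exceed $1/4$ in absolute value under both matrices. Both graphs have $g+1$ vertices. After independent responses are appended, both matrices lie in $\mathcal O(d,t,\kappa)$.

Give each $z_i$ its own $s$ covariates, each with coefficient $\sqrt{\gamma/s}$. These rows satisfy
$$\Omega_0^{-1}+\sum bb^\top=\Omega_1^{-1},\qquad n|b|_{\Omega_0}^2=3n\gamma/s .$$
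The last quantity is at most $(\ln p)/10$ when $n\le rs\ln p/(75\kappa)$. By Lemma 2(b), the two graphs are then asymptotically indistinguishable.

If $g=1$, take $\Omega_0=I_2$ and $s$ rows equal to $\sqrt{2\kappa/s}\,(1,1)$. The apparent partial correlation is $2\kappa/(1+2\kappa)\ge\kappa$, and Lemma 2(b) applies when $n\le s\ln p/(40\kappa)$.

(iii) Take $r=d-1$ in the same example. Add two vertices to $G_r$. Join vertex 1 to the $r$ midpoints on the left border, join vertex 2 to those on the right border, and join 1 to 2. The new graph is planar, has degree at most $d$, and has $3r^2+2r+2\le3d^2$ vertices.

Extend $\Gamma$ by the identity and $F$ by zero on the two new vertices. Lift $\Omega_0$ and $\Omega_1$ as in Sect. A.5 to matrices $\Omega_0^{(N)}$ and $\Omega_1^{(N)}$. The entries linking vertices 1 and 2 to the $z_i$ are placed on the new edges. The block on $\{1,2\}$ is unchanged, and hence so is $\rho_{12}$. Append independent responses as before.

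Construct the rows $b$ as in (ii), with $\lfloor s/2\rfloor$ in place of $s$, and replace each by $\Gamma b$. Each response now has at most $s$ covariates, and $|\Gamma b|_{\Omega_0^{(N)}}=|b|_{\Omega_0}$. By Lemma 2(b), uniformly in $N$, the resulting mixture is within $o(1)$ of $P_{0,V_N}$, where
$$V_N=(\Omega_0^{(N)})^{-1}+\Gamma(\Omega_1^{-1}-\Omega_0^{-1})\Gamma^\top .$$

By (6), the matrices $P_N^{-1}V_NP_N^{-\top}$ and $P_N^{-1}(\Omega_1^{(N)})^{-1}P_N^{-\top}$ have the same positive definite limit. For each $n$ we can therefore choose $N$ so that $P_{0,V_N}$ is within $1/n$, in total variation, of the law with $\mathcal B=0$ and precision matrix $\Omega_1^{(N)}$. The matrices $\Omega_0^{(N)}$ and $\Omega_1^{(N)}$ are the required pair. ∎
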